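# A Short Proof of Quantitative Mean-Field Limits for δ-CBO, Consensus Freezing and Consensus Hopping

Claude

*Autonomous unpublished manuscript*

## Abstract

Consensus-based optimization (CBO) searches for a global minimizer by moving a cloud of particles toward a Gibbs-weighted average, the consensus point. Haug recently proved quantitative propagation of chaos for three variants with additive noise: **δ-CBO**, **consensus freezing** (CF) and **consensus hopping** (CH). His proofs rest on moment bounds for the interacting system and on a separation of good and bad events. We give a short proof that needs neither. Its core is a deterministic inequality: the distance between two consensus points is controlled by the integrals of one fixed Lipschitz map, with a constant that involves only one of the two measures. The argument covers all three schemes and strengthens the result. For $p\ge2$, the unrestricted $L^p$ rate $\mathcal O(N^{-1/2})$ holds with $p$ initial moments instead of $p^2+p$.

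## 1 Introduction

Consensus-based optimization [11] is a derivative-free particle method for the problem
$$\min_{x\in\mathbb R^d} f(x).$$
The particles interact through the consensus point of their empirical measure,
$$X^\alpha(\mu):=\frac{\int x\,\omega_\alpha(x)\,d\mu(x)}{\int\omega_\alpha(x)\,d\mu(x)},\qquad \omega_\alpha:=e^{-\alpha f},\qquad \rho^N_t:=\frac1N\sum_{i=1}^N\delta_{X^i_t}.$$
We study the **δ-CBO scheme** and the **consensus freezing scheme** of [4], and the particle version of the **consensus hopping scheme** of [12]:
$$dX^i_t=-s\lambda\big(X^i_t-X^\alpha(\rho^N_t)\big)\,dt+\sqrt s\,\delta\,dB^i_t,\tag{$\delta$-CBO}$$
$$dX^i_t=-s\lambda\big(X^i_t-X^\alpha(\rho^N_{t_j})\big)\,dt+\sqrt s\,\delta\,dB^i_t,\qquad t\in[t_j,t_{j+1}),\tag{CF}$$
$$X^i_{k+1}=X^\alpha(\rho^N_k)+\eta^i_{k+1},\qquad \eta^i_{k+1}\sim\mathcal N(0,\sigma^2I_d).\tag{CH}$$
Here $\alpha,s,\lambda,\delta,\sigma>0$. Global convergence of these methods is proved in [4] for their mean-field limits. To transfer it to $N$ particles, one has to bound the distance between $X^i$ and a coupled mean-field particle $\overline X^i$.

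For each scheme, every $p\ge1$ and every finite time horizon, we prove
$$\mathbb E\Big[\max_{i\le N}\,\sup_t\|X^i_t-\overline X^i_t\|^p\Big]\le CN^{-p/2},$$
provided that the initial law has a finite moment of order $\max\{p,2\}$. This contains all six propagation of chaos theorems of [7], three restricted and three unrestricted.

The difficulty is the random denominator in $X^\alpha(\rho^N_t)$, which can be arbitrarily small. We compare $\rho^N_t$ directly with the deterministic mean-field law, and divide only by the denominator of the latter. Besides the numerator and the denominator, we keep track of a third linear statistic, the first absolute moment. The result is a Lipschitz estimate that holds on every sample path with the same constant.

Section 2 sets up the coupling and proves this estimate. Section 3 deduces the theorem and compares it with [7].

### 1.1 Related Work

For classical CBO, Huang and Qiu [8] obtained the mean-field limit by compactness, without a rate. Fornasier, Klock and Riedl [5] proved the rate $N^{-1/2}$ on an event where the empirical moments stay bounded.

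Gerber, Hoffmann and Vaes [6] removed this restriction. Their argument combines four ingredients:

- a Wasserstein stability estimate for $X^\alpha$;
- moment bounds for the interacting system, uniform in $N$;
- a tail bound for the bad event;
- a theorem on ratios of i.i.d. sums, due to Doukhan and Lang [3].

Haug [7] adapted the methods of [5] and [6] to the three schemes above, and [4] summarizes his argument. It is the only earlier proof for these schemes that we know of. Discarding the bad event by Hölder's inequality is what costs the additional moments there.

Several parts of our proof are taken from earlier work. The synchronous coupling goes back to McKean and Sznitman [10, 13]. It is known to give the rate $N^{-1/2}$ when the coefficients are globally Lipschitz functions of integrals of Lipschitz kernels, see for example [14]. The formulas for the coupling error, and the observation that it is the same for all particles, are in [7]. Growth bounds of the type of Lemma 2.3 appear in [1, Lemma 3.3] and [6, Proposition A.4]; we derive ours from Chebyshev's association inequality. The use of Jensen's inequality on the denominator is from [1, Lemma 3.1].

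The closest predecessor of our key estimate, Lemma 2.4, is [6, Corollary 3.3]. That result already uses linear growth to make the stability constant depend on one measure only, but its right-hand side is a Wasserstein distance. Since empirical measures converge slowly in that distance, the sampling error has to be treated separately. Lemma 2.4 replaces the Wasserstein distance by $d+2$ linear statistics, and so handles both errors at once. It starts from a standard identity for ratios, a form of which is [3, (13)].

### Notation

- $\|\cdot\|$ is the Euclidean norm, and $\|Z\|_{L^p}:=\mathbb E[\|Z\|^p]^{1/p}$ for a random vector $Z$.
- $\mathbb E_\mu[\varphi]:=\int\varphi\,d\mu$ and $M_p(\mu):=\mathbb E_\mu[\|x\|^p]$.
- $\mathcal P_p(\mathbb R^d)$ is the set of probability measures with $M_p(\mu)<\infty$.
- $a\vee b:=\max\{a,b\}$, $a\wedge b:=\min\{a,b\}$ and $\kappa:=s\lambda$.

## 2 Preliminaries

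### 2.1 A Tool from Probability Theory

The Marcinkiewicz–Zygmund inequality ([9], see [2, Section 10.3]) states that independent centered real random variables satisfy
$$\mathbb E\Big[\Big|\sum_{i=1}^N\zeta_i\Big|^p\Big]\le B_p\,\mathbb E\Big[\Big(\sum_{i=1}^N\zeta_i^2\Big)^{p/2}\Big],\qquad p\ge1,$$
with $B_p$ depending only on $p$. If $p\ge2$ and the variables are identically distributed, convexity bounds the right-hand side by $B_pN^{p/2}\,\mathbb E[|\zeta_1|^p]$. Centering and applying this to each coordinate gives the form we use.

**Lemma 2.1.** *For $p\ge2$ there is $c=c(p,d)$ such that i.i.d. random vectors $Z_1,\dots,Z_N\in L^p$ with values in $\mathbb R^{d+2}$ satisfy*
$$\Big\|\frac1N\sum_{i=1}^NZ_i-\mathbb E[Z_1]\Big\|_{L^p}\le c\,\|Z_1\|_{L^p}\,N^{-1/2}.$$

### 2.2 The Coupled Particle Systems

For δ-CBO and CF, the time set is $I=[0,T]$. For CF, the grid is $t_j=j\Delta t$ with $t_J=T$. For CH, the time set is $I=\{0,\dots,K\}$, and we put $t_j=j$ and $J=K$.

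The initial positions $X^i_0$ are i.i.d. with law $\overline\rho_0$. The Brownian motions $B^i$, respectively the vectors $\eta^i_k$, are independent of each other and of the initial positions.

The mean-field particle $\overline X^i$ has the same initial position and the same noise as $X^i$. It solves the same equation with $\rho^N_t$ replaced by $\overline\rho_t:=\operatorname{Law}(\overline X^i_t)$. The processes $\overline X^i$ are i.i.d., and their law does not depend on $N$. Remark 2.5 recalls why both systems are well posed.

### 2.3 Assumptions and Tools for the Consensus Point

We work under the assumptions of [7]. The function $f:\mathbb R^d\to\mathbb R_+$ has a unique global minimizer $x^*$, and there are $C_1,C_2\ge0$ and $C_3,R>0$ such that
$$|f(x)-f(y)|\le C_1(1+\|x\|+\|y\|)\,\|x-y\|\qquad\text{for all }x,y,\tag{A1}$$
$$f(x)-f(x^*)\le C_2(1+\|x\|^2)\qquad\text{for all }x,\tag{A2}$$
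$$f(x)-f(x^*)\ge C_3\|x\|^2\qquad\text{for }x\notin B_R(x^*).\tag{A3}$$

Subtracting a constant from $f$ does not change $X^\alpha$, so we assume $f(x^*)=0$. Then $0<\omega_\alpha\le1$. With $R_0:=R+\|x^*\|$, assumptions (A2) and (A3) give
$$C_3\big(\|x\|^2-R_0^2\big)\le f(x)\le C_2\big(1+\|x\|^2\big)\qquad\text{for all }x.\tag{1}$$
In particular, $\omega_\alpha$ has Gaussian decay.

We compare measures by testing them against the single map
$$\Phi:\mathbb R^d\to\mathbb R^{d+2},\qquad \Phi(x):=\big(x\,\omega_\alpha(x),\ \omega_\alpha(x),\ \|x\|\big).$$

**Lemma 2.2.** *The map $\Phi$ is globally Lipschitz, with some constant $\ell\ge1$.*

*Proof.* The last component is 1-Lipschitz. By (A1), $f$ is locally Lipschitz and $\|\nabla f(x)\|\le C_1(1+2\|x\|)$ almost everywhere. Hence $x\,\omega_\alpha$ and $\omega_\alpha$ are locally Lipschitz, and almost everywhere their derivatives have operator norm at most
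$$1+\alpha C_1(1+\|x\|)(1+2\|x\|)\,\omega_\alpha(x).$$
This is bounded, by the Gaussian decay of $\omega_\alpha$. $\square$

Next, the consensus point grows at most linearly in the first moment.

**Lemma 2.3.** *Let $b:=R_0+\sqrt{C_2/C_3}$. Every $\mu\in\mathcal P_1(\mathbb R^d)$ satisfies*
$$\|X^\alpha(\mu)\|\le b\,\big(1+M_1(\mu)\big).$$

*Proof.* Since $\omega_\alpha$ is a decreasing function of $f$,
$$\big(\sqrt{f(x)}-\sqrt{f(y)}\big)\big(\omega_\alpha(x)-\omega_\alpha(y)\big)\le0\qquad\text{for all }x,y.$$
Integrating against $\mu\otimes\mu$ gives $\mathbb E_\mu[\sqrt f\,\omega_\alpha]\le\mathbb E_\mu[\sqrt f]\,\mathbb E_\mu[\omega_\alpha]$. By (1), we have $\|x\|\le R_0+\sqrt{f(x)/C_3}$ and $\sqrt{f(x)}\le\sqrt{C_2}\,(1+\|x\|)$. Therefore
$$\|X^\alpha(\mu)\|\le\frac{\mathbb E_\mu[\|x\|\,\omega_\alpha]}{\mathbb E_\mu[\omega_\alpha]}\le R_0+\frac{\mathbb E_\mu[\sqrt f]}{\sqrt{C_3}}\le b\,\big(1+M_1(\mu)\big).\qquad\square$$

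The following estimate is the key step. Its constant does not depend on $\mu$.

**Lemma 2.4.** *Let $\nu\in\mathcal P_2(\mathbb R^d)$ with $M_2(\nu)^{1/2}\le m$. Then every $\mu\in\mathcal P_1(\mathbb R^d)$ satisfies*
$$\|X^\alpha(\mu)-X^\alpha(\nu)\|\le L_m\,\big\|\mathbb E_\mu[\Phi]-\mathbb E_\nu[\Phi]\big\|,\qquad L_m:=\big(1+b(2+m)\big)\,e^{\alpha C_2(1+m^2)}.$$

*Proof.* Put $\varepsilon:=\|\mathbb E_\mu[\Phi]-\mathbb E_\nu[\Phi]\|$. By the definition of the consensus point,
$$\mathbb E_\nu[\omega_\alpha]\,\big(X^\alpha(\mu)-X^\alpha(\nu)\big)=\big(\mathbb E_\mu[x\,\omega_\alpha]-\mathbb E_\nu[x\,\omega_\alpha]\big)-X^\alpha(\mu)\,\big(\mathbb E_\mu[\omega_\alpha]-\mathbb E_\nu[\omega_\alpha]\big).\tag{2}$$
Since $0<\omega_\alpha\le1$ and $M_1(\nu)\le m$, the three components of $\Phi$ give
$$\big\|\mathbb E_\mu[x\,\omega_\alpha]-\mathbb E_\nu[x\,\omega_\alpha]\big\|\le\varepsilon,\qquad \big|\mathbb E_\mu[\omega_\alpha]-\mathbb E_\nu[\omega_\alpha]\big|\le\varepsilon\wedge1,\qquad M_1(\mu)\le m+\varepsilon.$$
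By Lemma 2.3, the right-hand side of (2) therefore has norm at most
$$\varepsilon+b\,(1+m+\varepsilon)(\varepsilon\wedge1)\le\varepsilon+b(1+m)\,\varepsilon+b\,\varepsilon.$$
Finally, Jensen's inequality and (1) give $\mathbb E_\nu[\omega_\alpha]\ge e^{-\alpha\mathbb E_\nu[f]}\ge e^{-\alpha C_2(1+m^2)}$. $\square$

**Remark 2.5 (Well-posedness).** For CF and CH, both systems are constructed explicitly, one step at a time. For δ-CBO with $\overline\rho_0\in\mathcal P_2(\mathbb R^d)$, consider the Ornstein–Uhlenbeck processes
$$Y^i_t:=e^{-\kappa t}X^i_0+\sqrt s\,\delta\int_0^te^{-\kappa(t-\tau)}\,dB^i_\tau.\tag{3}$$
By variation of constants, the solutions are exactly the processes $Y^i_t+z_t$ with
$$\dot z_t=\kappa\big(X^\alpha(\nu_{t,z_t})-z_t\big),\qquad z_0=0.$$
For the interacting system, $\nu_{t,z}$ is the empirical measure of the points $Y^i_t+z$. For the mean-field system, it is $\operatorname{Law}(Y^1_t+z)$.

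The vector field is continuous in $(t,z)$, because $\omega_\alpha$ and $x\,\omega_\alpha$ are bounded and continuous. Uniformly on $[0,T]$, it is locally Lipschitz in $z$ by Lemmas 2.2 and 2.4, and of linear growth by Lemma 2.3. The Picard–Lindelöf theorem, applied pathwise in the interacting case, gives a unique adapted solution on $[0,T]$.

## 3 Unrestricted Propagation of Chaos

We need moments only for the mean-field particle, and they can be read off from its explicit form.

**Lemma 3.1.** *Let $p\ge2$ and $\overline\rho_0\in\mathcal P_p(\mathbb R^d)$. For each of the three schemes,*
$$m:=\mathbb E\Big[\sup_{t\in I}\|\overline X^1_t\|^p\Big]^{1/p}<\infty.$$

*Proof.* For CH, the vectors $\overline X^1_1,\dots,\overline X^1_K$ are Gaussian. For δ-CBO and CF, the mean-field consensus point is deterministic, so $\overline X^1_t-Y^1_t$ is a deterministic continuous function on $[0,T]$. Integration by parts in (3) gives
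$$\sup_{t\le T}\|Y^1_t\|\le\|X^1_0\|+2\sqrt s\,\delta\,\sup_{t\le T}\|B^1_t\|,$$
and the right-hand side is in $L^p$. $\square$

**Theorem 3.2.** *Assume (A1)–(A3), and let $p\ge1$ and $\overline\rho_0\in\mathcal P_{p\vee2}(\mathbb R^d)$. For each of the schemes δ-CBO, CF and CH, there is a constant $C$, independent of $N$, such that for all $N\ge1$,*
$$\mathbb E\Big[\max_{i\le N}\,\sup_{t\in I}\|X^i_t-\overline X^i_t\|^p\Big]\le C\,N^{-p/2}.$$

By Jensen's inequality, the case $p<2$ follows from the case $p=2$. We therefore assume $p\ge2$ in the proof, which occupies Sections 3.1–3.3.

### 3.1 The Consensus Error

Let $D_t:=X^\alpha(\rho^N_t)-X^\alpha(\overline\rho_t)$. The noise cancels in the difference $F_t:=X^i_t-\overline X^i_t$, and $F_0=0$. Solving the remaining linear equation gives
$$F_t=\kappa\int_0^te^{-\kappa(t-\tau)}D_\tau\,d\tau\qquad\text{for }\delta\text{-CBO},\tag{4}$$
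$$F_t=e^{-\kappa(t-t_j)}F_{t_j}+\big(1-e^{-\kappa(t-t_j)}\big)D_{t_j},\quad t\in[t_j,t_{j+1}],\qquad\text{for CF},\tag{5}$$
$$F_{t_{j+1}}=D_{t_j}\qquad\text{for CH}.\tag{6}$$
In each case, $F_t$ does not depend on $i$.

Take $m$ from Lemma 3.1 and define the sampling error
$$\xi_t:=\frac1\ell\,\Big\|\frac1N\sum_{i=1}^N\Phi(\overline X^i_t)-\mathbb E_{\overline\rho_t}[\Phi]\Big\|.$$
The vectors $Z_i=\ell^{-1}\big(\Phi(\overline X^i_t)-\Phi(0)\big)$ are i.i.d., and $\|Z_i\|\le\|\overline X^i_t\|$. Lemma 2.1 thus gives
$$\|\xi_t\|_{L^p}\le c\,m\,N^{-1/2}\qquad\text{for all }t\in I.\tag{7}$$

Since $X^i_t=\overline X^i_t+F_t$ and $\Phi$ is $\ell$-Lipschitz,
$$\big\|\mathbb E_{\rho^N_t}[\Phi]-\mathbb E_{\overline\rho_t}[\Phi]\big\|\le\ell\,\big(\|F_t\|+\xi_t\big).$$
We apply Lemma 2.4 with $\mu=\rho^N_t$ and $\nu=\overline\rho_t$, noting that $M_2(\overline\rho_t)^{1/2}\le m$. On every path, this yields
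$$\|D_t\|\le A\,\big(\|F_t\|+\xi_t\big)\qquad\text{for all }t\in I,\tag{8}$$
where $A:=\ell L_m\ge1$ is deterministic and independent of $N$.

### 3.2 δ-CBO

By (4) and (8), for $t\le T$,
$$\|F_t\|\le\kappa A\int_0^T\xi_\tau\,d\tau+\kappa A\int_0^t\|F_\tau\|\,d\tau.$$
The paths of $F$ are continuous, so Grönwall's lemma applies to each of them:
$$\sup_{t\le T}\|F_t\|\le\kappa A\,e^{\kappa AT}\int_0^T\xi_\tau\,d\tau.$$
By Minkowski's integral inequality and (7), the $L^p$ norm of the right-hand side is at most $\kappa AT\,e^{\kappa AT}\,c\,m\,N^{-1/2}$.

### 3.3 Freezing and Hopping

Let $S_j:=\sup\{\|F_t\|:t\in I,\ t\le t_j\}$, so that $S_0=0$. In both (5) and (6), each new value of $F$ is a convex combination of $F_{t_j}$ and $D_{t_j}$. With (8) and $A\ge1$, this gives
$$S_{j+1}\le S_j\vee\|D_{t_j}\|\le A\,(S_j+\xi_{t_j}).$$
By induction,
$$\sup_{t\in I}\|F_t\|=S_J\le\sum_{j=0}^{J-1}A^{J-j}\,\xi_{t_j}.$$
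By (7), the $L^p$ norm of this sum is at most $JA^J\,c\,m\,N^{-1/2}$. This completes the proof of Theorem 3.2. $\square$

### 3.4 Comparison to the Earlier Estimates

The restricted results of [7, Chapter 3] are stated on the events
$$\Omega_M:=\Big\{\sup_t\frac1N\sum_{i=1}^N\|X^i_t\|^p\vee\|\overline X^i_t\|^p\le M\Big\},\qquad M>0.$$
The supremum runs over $I$ for δ-CBO and CH, and over the grid points for CF. These results and the unrestricted ones of [7, Chapter 4] all follow from Theorem 3.2.

**Corollary 3.3.** *For each of the three schemes, the following hold for all $N\ge1$ and $i\le N$, with $C$ independent of $N$ and $M$.*

*(a) If $\overline\rho_0\in\mathcal P_q(\mathbb R^d)$, $q\ge2$ and $1\le p\le q/2$, then*
$$\mathbb E\Big[\sup_{t\in I}\|X^i_t-\overline X^i_t\|^p\Big]\le C\,N^{-\min\{\frac p2,\,\frac{q-p}{2p}\}}.$$

*(b) If $\overline\rho_0\in\mathcal P_p(\mathbb R^d)$ and $p\ge2$, then $\mathbb P(\Omega_M)\ge1-C/M$ and*
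$$\mathbb E\Big[\sup_{t\in I}\|X^i_t-\overline X^i_t\|^p\,\mathbf 1_{\Omega_M}\Big]\le C\,N^{-p/2}.$$
*If $\mathbb P(\Omega_M)>0$, the corresponding expectation conditioned on $\Omega_M$ is at most $CN^{-p/2}/\mathbb P(\Omega_M)$.*

*Proof.* In (a) we have $p\vee2\le q$, so Theorem 3.2 applies. The error bounds in (b) follow from $\mathbf 1_{\Omega_M}\le1$. Since $\|X^i_t\|\le\|\overline X^i_t\|+\|F_t\|$, Lemma 3.1 and Theorem 3.2 bound the expectation of the supremum defining $\Omega_M$, uniformly in $N$. Markov's inequality then gives the bound on $\mathbb P(\Omega_M)$. $\square$

For $p\ge2$, the estimates compare as follows.

| Result | Order $q$ of initial moments | Event | Rate in $L^p$ |
|---|---|---|---|
| [7, Chapter 3] | $q\ge p$ | $\Omega_M$ | $N^{-1/2}$ |
| [7, Chapter 4] | $2p\le q<p^2+p$ | $\Omega$ | $N^{-(q-p)/(2p^2)}$ |
| [7, Chapter 4] | $q\ge p^2+p$ | $\Omega$ | $N^{-1/2}$ |
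| Theorem 3.2 | $q\ge p$ | $\Omega$ | $N^{-1/2}$ |

For $p=2$, the unrestricted rate in [7] is $N^{-1/4}$ under four moments and reaches $N^{-1/2}$ under six. Theorem 3.2 gives $N^{-1/2}$ under two.

**Remark 3.4 (Sharpness).** For CF and CH with $p\ge2$, neither the moment assumption nor the rate in Theorem 3.2 can be improved. In both schemes, $F_{t_1}$ is a fixed positive multiple of $D_0$. For $N=1$ we have $D_0=X^1_0-X^\alpha(\overline\rho_0)$, so a bound valid for all $N$ forces $\overline\rho_0\in\mathcal P_p(\mathbb R^d)$. Moreover,
$$\sqrt N\,D_0=\frac{N^{-1/2}\sum_{i}\big(X^i_0-X^\alpha(\overline\rho_0)\big)\,\omega_\alpha(X^i_0)}{N^{-1}\sum_i\omega_\alpha(X^i_0)}.$$
By the central limit theorem and the law of large numbers, this converges in law to a centered Gaussian vector, which vanishes only if $\overline\rho_0$ is a Dirac mass. For every other initial law, Fatou's lemma gives $\liminf_N N^{p/2}\,\mathbb E[\|D_0\|^p]>0$.

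## 4 Conclusion

Once one measure is fixed, the distance to its consensus point is controlled linearly by $d+2$ integrals of Lipschitz functions. Taking the fixed measure to be the mean-field law reduces propagation of chaos for δ-CBO, CF and CH to a moment bound for an i.i.d. average, followed by Grönwall's lemma or a one-step recursion. No splitting of events, no a priori bound on the interacting system and no separate theorem on ratio estimators is needed. As in [7], the constants grow with the time horizon, and we make no claim about estimates that are uniform in time.
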